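# Domain selection and the effective number of tests for functional data: sharp bounds for p-value adjustments

Claude

*Autonomous unpublished manuscript*

## Abstract

Local inference for functional data starts from a p-value function, which has to be adjusted for a continuum of tests. We determine how large this adjustment must be for procedures that use the p-value function alone and strongly control the family-wise error rate (FWER) under arbitrary dependence. We first give an exact formula for the worst-case FWER of any procedure based on the p-value function. We deduce that, for every family of regions to be detected, the smallest valid Bonferroni factor equals a combinatorial parameter of the family, up to a sharp factor of two.

We then prove an efficiency bound for one-sided tests with approximately normal statistics, a level below 1/2, and a twice continuously differentiable signal on a domain of dimension $d\ge2$. For most affine perturbations of any such signal, every valid procedure misses a set asymptotically at least as large as the band where the standardized signal lies between $0$ and $\{(d-1)\log n/(2n)\}^{1/2}$, with $n$ the sample size. An explicit procedure based on Voronoi cells attains this bound, including the constant, at almost every perturbation. For monotone procedures, the bound persists when validity is required only for Gaussian processes with unknown covariance.

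**Keywords:** Adjusted p-value function, arbitrary dependence, efficiency bound, multidimensional domain

## 1 Introduction

In functional data analysis each statistical unit is a curve or an image observed over a domain $D$. Once an effect has been detected in such data, the next question is where in $D$ it lies. Answering this question with a guarantee against false claims is known as *domain selection*.

For example, let $y_1,\dots,y_n$ be random functions with mean $\mu$ and unit variance, and suppose that we look for the region where $\mu>0$. Testing at each point $t$ gives a p-value function $p(t)$. Strong control of the family-wise error rate (FWER) requires that, with probability at least $1-\alpha$, no point with $\mu(t)\le0$ is selected. On a finite grid, the corrections of Bonferroni and Holm (1979) achieve this whatever the dependence. However, their initial threshold tends to zero as the grid is refined.

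One way around this difficulty is to use the joint distribution of the statistics. This is done by random field theory (Worsley et al. 1996), by permutation methods (Westfall and Young 1993; Cox and Lee 2008; Mrkvička et al. 2026), and by asymptotic methods for excursion sets (Telschow et al. 2023). Another way is to change the error criterion. One can control errors on a fixed partition (Vsevolozhskaya et al. 2013), on intervals or balls (Pini and Vantini 2017; Olsen et al. 2023), or on clusters (Goeman et al. 2023), or one can control the false discovery rate (Blanchard et al. 2014).

Abramowicz et al. (2019) unify several of these methods by indexing them with a family of subsets of the domain. None of the predefined families that they examine gives both strong control and domain selection. They therefore propose threshold-wise testing (TWT), which tests the level sets of the p-value function and aims at asymptotic strong control. Their work raises two questions. How much can the ordering and continuity of functional data improve on multivariate corrections? In what sense can a method built on the p-value function be the best one?

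In this paper we answer both questions for adjustments of the Bonferroni–Holm type, namely procedures that see only the p-value function and are valid under arbitrary dependence. For these procedures the effective number of tests is set by the geometry of the regions to be detected.

- For any family of regions, the smallest valid Bonferroni factor lies between a combinatorial parameter of the family, its isolation number, and twice that number (Theorem 3.2). This follows from an exact formula for the worst-case FWER of an arbitrary procedure (Theorem 3.1).
- For one-sided normal p-values with a $C^2$ profile, $d\ge2$ and $\alpha<1/2$, the correction needed near the boundary of the signal has exact order $(n\log n)^{(d-1)/4}$, on average over affine perturbations (Theorem 5.1).
- For approximately normal statistics in the same setting, we find the smallest achievable measure of the undetected region, including its leading constant, and a procedure that attains it (Theorem 5.2). The lower bound holds for most affine perturbations of every $C^2$ signal, in the spirit of the results of Le Cam (1953) on superefficiency.

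The closest earlier optimality results concern finitely many hypotheses. They include the optimality of Holm's procedure among step-down methods (Gordon and Salzman 2008), the dual description of admissible p-value mergers (Vovk et al. 2022), and complete classes of weighted closed tests for e-values (Clerico et al. 2026). These results describe the form of good procedures, whereas we determine what the best procedure can achieve for signals of a given shape. That multiplicity can be saved by requiring several p-values to be small is the classical idea behind intersection-union, fixed-sequence and graphical tests (Berger 1982; Rosenbaum 2008; Bretz et al. 2009).

Section 2 sets up the problem and Section 3 gives the general results. Section 4 computes the correction for several families. Section 5 establishes the efficiency bound, and Section 6 concludes. Proofs are in the supplementary material that follows the references.

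## 2 Definitions and the inferential problem

Let $D\subset\mathbb R^d$ be compact. We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure, and $\bar\Phi$ for the standard normal upper tail. A *p-value function* is a Borel function $p:D\to(0,1]$ with $\inf_Dp>0$. This covers positive continuous functions as well as permutation p-values.

**Definition 2.1.** *A **model** consists of a Borel set $\mathcal D_0\subseteq D$ and a jointly measurable random p-value function on a complete probability space, such that*
$$\mathbb P[p(t)\le u]\le u\qquad\text{for all }t\in\mathcal D_0,\ u\in(0,1).$$
*The model is **Gaussian** if $p=\bar\Phi(\mu+G)$ and $\mathcal D_0=\{\mu\le0\}$, where $\mu$ is continuous and $G$ is a centred Gaussian process with unit variance and continuous paths.*

The null hypothesis is true on $\mathcal D_0$ and false on $\mathcal D_1=D\setminus\mathcal D_0$. A general model restricts neither the dependence between points nor the behaviour of $p$ on $\mathcal D_1$.

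**Definition 2.2.** *A **procedure** is a map $R$ that assigns a selected set $R(p)\subseteq D$ to every p-value function. Its worst-case error is*
$$\mathrm{FWER}^*(R)=\sup\ \mathbb P[R(p)\cap\mathcal D_0\ne\emptyset],$$
*where the supremum is over all models. The supremum over Gaussian models is denoted by $\mathrm{FWER}^G(R)$. Given $\alpha\in(0,1)$, the procedure is*

- ***valid** if $\mathrm{FWER}^*(R)\le\alpha$;*
- ***Gaussian-valid** if $\mathrm{FWER}^G(R)\le\alpha$;*
- ***monotone** if $p\le p'$ implies $R(p)\supseteq R(p')$.*

Validity is thus strong control of the FWER in finite samples, assuming only that the pointwise tests are valid.

**Remark 2.1.** Suppose, as in Blanchard et al. (2014), that $\{t\in R(p)\}$ is jointly measurable in the outcome and in $t$. By the measurable projection and selection theorem (Dellacherie and Meyer 1978, III.44), the error event is then measurable, and on it there is a random point $\tau\in R(p)\cap\mathcal D_0$. Without joint measurability, we define the error probability as the supremum of $\mathbb P[E]$ over events $E$ on which such a random point exists.

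## 3 A general rule for the multiplicity correction

Call $(t,p)$ a *selection* of $R$ if $t\in R(p)$. For numbers $x_1,\dots,x_m$ with ordered values $x_{(1)}\le\dots\le x_{(m)}$, the combination of Simes (1986) is
$$\mathrm{Sim}(x_1,\dots,x_m)=\min_{1\le k\le m}\frac{m\,x_{(k)}}{k}.$$

**Theorem 3.1.** *For every procedure $R$,*
$$\mathrm{FWER}^*(R)=\sup\ \min_{1\le j\le m}\mathrm{Sim}\big(p_1(t_j),\dots,p_m(t_j)\big).\tag{1}$$
*The supremum is over all finite lists $(t_1,p_1),\dots,(t_m,p_m)$ of selections of $R$, with repetitions allowed, and is zero if $R$ has no selections.*

Think of the list as $m$ studies, each reporting one selected point. The theorem says that $R$ is valid exactly when, in every such collection, some reported point is Simes-significant *across the studies*. No probability appears on the right of (1). On a finite domain, (1) is closely related to the primal side of the duality used by Vovk et al. (2022).

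We now specify what a procedure should detect. A *family* $\mathcal F$ is a non-empty collection of pairs $(S,S^\circ)$, where $S\subseteq D$ is closed and $\emptyset\ne S^\circ\subseteq S$. We call $S$ a region and $S^\circ$ its core. A procedure *detects $\mathcal F$ at threshold $u$* if it selects $S^\circ$ whenever $p\le u$ throughout $S$. Equivalently, it contains the procedure
$$R_{\mathcal F,u}(p)=\bigcup\{S^\circ:\ (S,S^\circ)\in\mathcal F,\ p\le u\text{ on }S\}.$$

**Definition 3.1.** *The **isolation number** $\iota(\mathcal F)$ is the supremum of all $m$ for which there are pairs $(S_i,S_i^\circ)\in\mathcal F$ and points $t_i\in S_i^\circ$, $i=1,\dots,m$, with $t_j\notin S_i$ whenever $j\ne i$. Such a configuration is called **isolated**.*

When cores and regions coincide, this is the star number of learning theory (Hanneke and Yang 2015), with its centre fixed at the empty set.

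**Theorem 3.2.** *For every family $\mathcal F$ there is a number $M(\mathcal F)\in[1,\infty]$ such that*
$$\mathrm{FWER}^*(R_{\mathcal F,u})=\min\{1,\,uM(\mathcal F)\}\qquad\text{for all }u\in(0,1).$$
*Hence some valid procedure detects $\mathcal F$ at threshold $u$ if and only if $u\le\alpha/M(\mathcal F)$. Moreover:*

1. *$\iota(\mathcal F)\le M(\mathcal F)\le2\iota(\mathcal F)$, and the factor 2 is attained by some family.*
2. *If $S^\circ=S$ for all pairs, then $M(\mathcal F)=\iota(\mathcal F)$.*
3. *$\mathrm{FWER}^G(R_{\mathcal F,u})\ge1-(1-u)^{\iota(\mathcal F)}$.*

We call $M(\mathcal F)$ the *effective number of tests*. It does not depend on $\alpha$ or on a discretization, and it can be finite for an uncountable family. Part 3 shows that the correction is not caused by artificial dependence structures. Even a Gaussian-valid procedure that detects $\mathcal F$ needs $u\le-\log(1-\alpha)/\iota(\mathcal F)$.

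## 4 Examples of families and their corrections

### 4.1 Finite and one-dimensional domains

#### Classical corrections

Take $S^\circ=S$ on a domain of $m$ points. The family of singletons has $M=m$, which is Bonferroni's correction. A nested family has $M=1$, which is fixed-sequence testing. For the non-empty upper sets of a partial order, $M$ is the size of the largest antichain. In each case Theorem 3.2 shows that no procedure detects the family with a smaller factor.

#### Intervals

A common practice is to report only runs of significant points that exceed a given length (Guthrie and Buchwald 1991). The exact correction for this rule is as follows.

**Proposition 4.1.** *Let $D=[0,1]$ and $0<\ell<1$. Let $\mathcal F$ consist of all closed intervals of length at least $\ell$, with $S^\circ=S$. Then $M(\mathcal F)=2\lceil1/\ell\rceil-2$.*

Thus one may select every point of every such interval on which $p\le\alpha\ell/2$, including its endpoints.

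### 4.2 Multidimensional domains

#### Balls

In higher dimensions a margin between the core and the region is unavoidable.

**Proposition 4.2.** *Let $D=[0,1]^d$ with $d\ge2$, and let $0\le\delta\le r\le1/7$. Let the regions be the closed balls of radius $r$ contained in $D$, with concentric cores of radius $r-\delta$. If $\delta=0$, then $M(\mathcal F)=\infty$. If $\delta>0$, then, up to constants depending only on $d$,*
$$M(\mathcal F)\asymp r^{-d}\,(r/\delta)^{(d-1)/2}.$$

In particular, selecting every ball of radius $r$ on which $p\le u$ has worst-case FWER equal to one for every $u>0$, even among Gaussian models. The exponent $(d-1)/2$ is familiar from the approximation of convex bodies by polytopes (Dudley 1974). Our lower bounds use the same packing of spherical caps.

#### Filaments

For thin elongated signals, the correction is equivalent to a recently solved problem in incidence geometry. Consider $m\ge2$ points $t_i\in[0,1]^2$, with a line $\ell_i$ through each, and let $\eta>0$. Cohen et al. (2024, Corollary 1.2) prove that $\operatorname{dist}(t_j,\ell_i)\le C_\eta m^{-2/3+\eta}$ for some $i\ne j$. Pohoata (2026, Theorem 1.1) constructs, for every sufficiently large $m$, a configuration in which all these distances are at least $m^{-2/3-\eta}$. Together, these results determine the exponent of the isolation number of the following family, so Theorem 3.2 gives its correction.

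**Corollary 4.3.** *Let $D=[0,1]^2$. For each line $\ell$ meeting $D$, take the region $\{t\in D:\operatorname{dist}(t,\ell)\le\delta\}$ with core $\ell\cap D$. Then $M(\mathcal F)=\delta^{-3/2+o(1)}$ as $\delta\to0$.*

Counting either the pixels or the distinguishable lines at resolution $\delta$ would give the larger factor $\delta^{-2}$.

## 5 Efficient domain selection on multidimensional domains

The families above are fixed in advance. We now give a single procedure that adapts to a smooth signal, and compare it with all valid procedures.

### 5.1 Voronoi-wise testing

Let $\lambda$ be the uniform probability measure on $D^+=\{x:\operatorname{dist}(x,D)\le1\}$, and fix $u\in(0,1)$. Voronoi-wise testing (VWT) has three steps.

1. **Cells.** For $t\in D$, find the points that are closer to $t$ than to the non-significant set:
$$V(t)=\big\{x\in D^+:\ |x-t|<\operatorname{dist}(x,\{p>u\})\big\},$$
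where the distance to the empty set is infinite.
2. **Adjusted p-value function.** Set $\tilde p(t)=\min\{1,\,u/\lambda(V(t))\}$.
3. **Selection.** Select $\{t\in D:\tilde p(t)\le\alpha\}$.

**Proposition 5.1.** *VWT is valid for all $u,\alpha\in(0,1)$.*

The cell is empty when $p(t)>u$, so only points with $p(t)\le u$ can be selected. Such cells also appear in natural neighbour interpolation (Sibson 1981). VWT can be viewed as an average of fixed-sequence tests, each visiting the domain in order of distance from a centre $x$. Averaging evidence in this way is the principle of closed testing with weighted e-values (Hartog and Lei 2025).

### 5.2 The order of the correction

In the rest of Section 5, $d\ge2$ and $\alpha\in(0,1/2)$. Selection events are assumed jointly measurable in the outcome, the point $t$, and the parameter $\theta$ below. Put
$$M_n=(n\log n)^{(d-1)/4},$$
and run VWT with $u=1/M_n$. For $g\in C^2(\mathbb R^d)$ and $\theta=(\theta_0,\theta_1)\in\mathbb R\times\mathbb R^d$, define the affine perturbation
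$$g_\theta(t)=g(t)+\theta_0+\langle\theta_1,t\rangle.$$
Let $\Theta\subset\mathbb R^{d+1}$ be a ball centred at the origin, of any positive radius.

The first result describes how procedures respond to a smooth, deterministic p-value function.

**Theorem 5.1.** *Let $g\in C^2(\mathbb R^d)$ and $p_{n,\theta}=\bar\Phi(\sqrt n\,g_\theta)$.*

1. *Suppose that $\nabla g\ne0$ on $D\cap\{g=0\}$. There is $c>0$ such that, for all large $n$, VWT applied to $p_{n,0}$ selects every $t$ with $p_{n,0}(t)\le c/M_n$.*
2. *Suppose that $g$ vanishes at an interior point of $D$, and draw $(\theta,t)$ uniformly from $\Theta\times D$. There is $C<\infty$ such that, for all valid procedures $R_n$ and all $B\ge1$,*
$$\limsup_{n\to\infty}\ \mathbb P\big[t\in R_n(p_{n,\theta})\ \big|\ B\le M_n\,p_{n,\theta}(t)\le2B\big]\le C/B.$$

So p-values below a small multiple of $1/M_n$ can all be selected, while most of those at a large multiple cannot. The procedures in part 2 may depend on $g$, and the conclusion holds even when $g$ is linear.

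### 5.3 The efficiency bound

We now test $H_0^t:\mu(t)\le0$ from noisy data, where $\mu$ is the standardized signal. Let $Z_n=\bar\Phi^{-1}(p_n)$ and $q_n=\sqrt{\log n}$, and let $[z]_c$ denote $z$ truncated to $[-c,c]$.

**Definition 5.1.** *The p-value functions $p_n$ are **approximately normal** with signal $\mu$ if, for every $c>0$,*
$$\sup_{t\in D}\Big|\,[Z_n(t)/q_n]_c-[\sqrt n\,\mu(t)/q_n]_c\Big|\to0\quad\text{in probability}.\tag{2}$$

It suffices that $\sup_D|Z_n-\sqrt n\mu|$ is bounded in probability. For instance, (2) holds for pointwise z-tests on independent, identically distributed continuous Gaussian curves with mean $\mu$ and unit variance. The noise need not be differentiable.

**Definition 5.2.** *A signal $\mu\in C^2(\mathbb R^d)$ is **regular** if $\nabla\mu\ne0$ on $D\cap\{\mu=0\}$ and the following limit exists and is finite:*
$$\Gamma(\mu)=\lim_{b\downarrow0}\ b^{-1}\big|\{t\in D:0<\mu(t)\le b\}\big|.$$

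If the gradient condition holds and the zero set avoids the boundary of $D$, the coarea formula shows that $\Gamma(\mu)$ is the surface integral of $1/|\nabla\mu|$ over $D\cap\{\mu=0\}$.

Abramowicz et al. (2019) compare methods by their sensitivity, the expected proportion of $\mathcal D_1$ that is selected. Accordingly, we study the rescaled measure of the undetected region,
$$\Delta_n=\sqrt{n/\log n}\ \,\big|\mathcal D_1\setminus R_n(p_n)\big|,\qquad\mathcal D_1=\{t\in D:\mu(t)>0\}.$$

**Theorem 5.2.** *Let $d\ge2$, $\alpha<1/2$ and $\kappa=\sqrt{(d-1)/2}$.*

1. *If $p_n$ is approximately normal with a regular signal $\mu$, then VWT satisfies*
$$\Delta_n\to\kappa\,\Gamma(\mu)\quad\text{in probability}.$$
2. *Let $\mu\in C^2(\mathbb R^d)$ be arbitrary. Then $\mu_\theta$ is regular for almost every $\theta$. Let $p_{n,\theta}$, $\theta\in\Theta$, be jointly measurable on a common probability space, and approximately normal with signal $\mu_\theta$ for each $\theta$. Suppose that each $R_n$ is either valid, or monotone and Gaussian-valid. Then the corresponding losses $\Delta_{n,\theta}$ satisfy, for every $\gamma>0$,*
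$$\int_\Theta\mathbb P\big[\Delta_{n,\theta}\le\kappa\,\Gamma(\mu_\theta)-\gamma\big]\,d\theta\to0.$$

The theorem gives a precise meaning to "best". A procedure may be tailored to a particular signal, but it can improve on VWT by a fixed amount only on a vanishing fraction of the nearby signals. VWT reaches the bound without knowing the signal or the dependence.

**Remark 5.1.** Methods that use the joint law of the data are outside the scope of the bound. If $Z_n=\sqrt n\mu+G$ for a continuous Gaussian process $G$ of known covariance, thresholding at a quantile of $\sup_DG$ misses a set of measure $O_P(n^{-1/2})$ at regular signals. The factor $\sqrt{\log n}$ is therefore the price of an adjustment that works for every dependence.

**Remark 5.2.** TWT does use the joint law, yet it can miss much more than VWT. In the model of Remark 5.1, let $\mu$ be regular with $\Gamma(\mu)>0$, and let $\mathcal D_0$ have an interior point. Test a set $S$ by comparing $\int_S(Z_n)_+^2$ with the law of $\int_SG_+^2$, treating $S$ as fixed. TWT selects no point of $S=\{Z_n\le cn^{1/6}\}$ unless this set is rejected.

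With probability tending to one, $\sup_D|G|\le cn^{1/6}/2$. On this event $S\supseteq\{\mu\le cn^{-1/3}/2\}\supseteq\mathcal D_0$, and
$$\int_S(Z_n)_+^2\le c^2n^{1/3}\,\big|\{t\in D:|\mu(t)|\le2cn^{-1/3}\}\big|\le Cc^3.$$
The p-value of $S$ is then at least $\mathbb P[\int_{\mathcal D_0}G_+^2\ge Cc^3]$. This exceeds $\alpha$ for small $c$, because the integral is positive with probability at least $1/2$. Hence TWT misses a set of measure at least of order $n^{-1/3}$, against $(\log n/n)^{1/2}$ for VWT.

## 6 Conclusions

For procedures based on the p-value function and valid under arbitrary dependence, the effective number of tests of any family is its isolation number, up to a factor of two. The dimension of the domain changes the answer qualitatively. Intervals can be selected up to their endpoints at a finite cost, whereas in higher dimensions the cost diverges as the boundary is approached. For smooth signals and approximately normal one-sided tests, this leads to an efficiency bound that VWT attains.

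The validity statements hold for every sample size. The efficiency statements are asymptotic, and we have not studied the choice of $u$ and $\lambda$ in small samples. Two-sided hypotheses can be handled by treating each sign at level $\alpha/2$, but we do not claim optimality in that case.

# Supplementary material

## A Proofs

### A.1 Results of Section 3

**Proof of Theorem 3.1.** *Lower bound.* Take a list of selections, and let $s\in(0,1]$ be the minimum in (1). Put $\mathcal D_0=\{t_1,\dots,t_m\}$. Let $p=p_i$ with probability $s/m$ for each $i$, and let $p\equiv1$ otherwise.

Fix $j$ and $u<1$, and let $k=\#\{i:p_i(t_j)\le u\}$. If $k\ge1$, then $s\le mu/k$. Thus $\mathbb P[p(t_j)\le u]=sk/m\le u$. We have constructed a model, and its error probability is at least $s$.

*Upper bound.* Take a model, an event $E$ of positive probability, and a random point $\tau$ that belongs to $R(p)\cap\mathcal D_0$ on $E$. The sets $E_\eta=E\cap\{\inf_Dp\ge\eta\}$ are events by the projection theorem, and they increase to $E$ as $\eta\downarrow0$. Fix $\eta$ with $\phi=\mathbb P[E_\eta]>0$, and fix $\gamma>0$.

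Draw $m$ independent outcomes from $\mathbb P[\,\cdot\mid E_\eta]$, and let $(t_i,p_i)$ be the resulting values of $(\tau,p)$. These are selections of $R$. Given the $j$th outcome, the variables $p_i(t_j)$, $i\ne j$, are independent and identically distributed. Their distribution function is at most $u/\phi$, because $t_j\in\mathcal D_0$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), their empirical distribution function is uniformly within $\gamma$ of the true one, except with probability at most $2e^{-2(m-1)\gamma^2}$. Choose $m\ge1/\gamma$ with $2me^{-2(m-1)\gamma^2}<1$. A union bound gives a realization for which
$$\frac1m\#\{i:p_i(t_j)\le u\}\le\frac u\phi+2\gamma\qquad\text{for all }j\text{ and all }u\in(0,1].$$
Take $u$ to be the $k$th smallest of $p_1(t_j),\dots,p_m(t_j)$. Since $u\ge\eta$, we get $k/(mu)\le1/\phi+2\gamma/\eta$. Hence the right side of (1) is at least $(1/\phi+2\gamma/\eta)^{-1}$. Let $\gamma\downarrow0$ and then $\eta\downarrow0$. ∎

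**Lemma A.1.** *Let $R$ be monotone, and let $(t_i,p_i)$, $i\le m$, be selections with distinct points $t_i$. Let $u>0$ and $u'\ge0$, with $u+u'\le1$. Suppose that, in a neighbourhood of each $t_j$, we have $p_j\ge u$ and $p_i\ge1-u'$ for all $i\ne j$. Then*
$$\mathrm{FWER}^G(R)\ge(1-u')^m-(1-u-u')^m.$$

*Proof.* Choose disjoint closed balls $B_j$ of common radius $\epsilon$, centred at the $t_j$, whose intersections with $D$ lie in these neighbourhoods. Let $w(t)$ be the unit vector with coordinates proportional to $\operatorname{dist}(t,\bigcup_{i\ne j}B_i)$, $j\le m$, and take $w=1$ if $m=1$. This function is continuous and equals the $j$th basis vector on $B_j$.

For a standard normal vector $\xi\in\mathbb R^m$ and $c>0$, set
$$G(t)=\langle w(t),\xi\rangle,\qquad\mu(t)=c\min\big\{1,\ \operatorname{dist}(t,\{t_1,\dots,t_m\})/\epsilon\big\}.$$
This defines a Gaussian model with $\mathcal D_0=\{t_1,\dots,t_m\}$. The variables $U_j=\bar\Phi(\xi_j)$ are independent and uniform. We have $p\le U_j$ on $B_j$, and $p\le\bar\Phi(c-|\xi|)$ outside the balls.

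The event that all $U_j\le1-u'$ and some $U_i\le u$ has probability $(1-u')^m-(1-u-u')^m$. Also, $\bar\Phi(c-|\xi|)\le\min_j\inf_Dp_j$ with probability tending to one as $c\to\infty$. When both events occur, $p\le p_i$ everywhere, so $t_i\in R(p)$ by monotonicity. ∎

**Proof of Theorem 3.2.** Consider finite lists of pairs $(S_i,S_i^\circ)\in\mathcal F$ and points $t_i\in S_i^\circ$, $i\le m$, with repetitions allowed. Put $k_j=\#\{i:t_j\in S_i\}$ and $k=\max_jk_j$. Define $M(\mathcal F)$ as the supremum of $m/k$ over all such lists.

Every list of selections of $R_{\mathcal F,u}$ comes with such a list, in which $p_i\le u$ on $S_i$. Its $j$th Simes combination is at most $\min\{1,mu/k_j\}$. Equality holds for the choice
$$p_i=u\ \text{ on }S_i,\qquad p_i=1\ \text{ elsewhere}.\tag{3}$$
Theorem 3.1 now gives $\mathrm{FWER}^*(R_{\mathcal F,u})=\min\{1,uM(\mathcal F)\}$. The stated equivalence follows because every detecting procedure contains $R_{\mathcal F,u}$.

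*Part 1.* Isolated configurations have $k=1$, so $M\ge\iota$. Given any list, join distinct indices $i,j$ when $t_j\in S_i$ or $t_i\in S_j$. This graph has at most $m(k-1)$ edges, so its average degree $\bar d$ is at most $2k-2$. By Turán's theorem it has an independent set of size at least $m/(\bar d+1)\ge m/(2k-1)$. An independent set is an isolated configuration. Hence $m/k\le2\iota$.

For sharpness, let $D$ be a circle. For each $t$, take the core $\{t\}$ and, as its region, the closed half-circle running counterclockwise from $t$. Of any two points, one lies in the region of the other, so $\iota=1$. An odd number $m$ of equally spaced points gives $k=(m+1)/2$. Thus $M=2$.

*Part 2.* Given a list, choose an inclusion-minimal subset $T\subseteq\{t_1,\dots,t_m\}$ that meets every $S_i$. By minimality, each point of $T$ lies in some $S_i$ that contains no other point of $T$. Since cores equal regions, this is an isolated configuration, and $\#T\le\iota$. Each point of $T$ lies in at most $k$ of the $m$ listed regions. Hence $m\le k\iota$.

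*Part 3.* The procedure $R_{\mathcal F,u}$ is monotone. Apply Lemma A.1 with $u'=0$ to an isolated configuration and the functions (3). The neighbourhood condition holds because the regions are closed. ∎

### A.2 Results of Section 4

**Proof of Proposition 4.1.** By Theorem 3.2, $M=\iota$. Order an isolated configuration so that $t_1<\dots<t_m$. The point $t_{i+1}$ strictly separates $S_i$ from $S_{i+2}$. Thus the $\lceil m/2\rceil$ closed intervals with odd index are disjoint. This forces $\lceil m/2\rceil\ell<1$, and so $m\le2(\lceil1/\ell\rceil-1)$.

Conversely, $[0,1]$ contains $\lceil1/\ell\rceil-1$ disjoint closed intervals of length greater than $\ell$. In each, take both endpoints, with the subintervals of length $\ell$ that adjoin them. The resulting configuration is isolated. ∎

**Proof of Proposition 4.2.** By Theorem 3.2, it suffices to estimate $\iota$.

*Upper bound.* Let $\delta>0$, and take an isolated configuration whose balls have centres $c_i$. Consider the ellipsoids
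$$E_i=\{x:|x-t_i|+|x-c_i|\le r\}\subseteq S_i.$$
They are disjoint. Indeed, suppose that $x\in E_i\cap E_j$ with $i\ne j$ and $|x-t_j|\le|x-t_i|$. Then $|t_j-c_i|\le|x-t_i|+|x-c_i|\le r$, which contradicts isolation.

Since $|t_i-c_i|\le r-\delta$, one semi-axis of $E_i$ equals $r/2$ and the others are at least $\sqrt{r\delta}/2$. Comparing volumes gives $m\le C_dr^{-1}(r\delta)^{-(d-1)/2}$, as required.

*Lower bound.* For a point $x$ and unit vectors $e_i$, put $t_i=x+re_i$ and $c_i=x+(2r-\delta)e_i$. Then
$$|t_j-c_i|^2=(r-\delta)^2+r(2r-\delta)|e_i-e_j|^2.$$
So $t_i$ lies in the $i$th core, and $t_j\notin S_i$ whenever $|e_i-e_j|^2>\delta/r$. We can choose at least $c_d(r/\delta)^{(d-1)/2}$ unit vectors with this separation, and arbitrarily many if $\delta=0$. The configuration lies within distance $3r$ of $x$. The cube contains $\lfloor1/(7r)\rfloor^d$ disjoint copies of it, whose union is isolated. ∎

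### A.3 Results of Section 5

**Proof of Proposition 5.1.** Take $m$ selections $(t_i,p_i)$ of VWT, with cells $V_i$. Each cell satisfies $\lambda(V_i)\ge u/\alpha$, so some point $x$ belongs to $k\ge mu/\alpha$ of them. Among these $k$ indices, let $j$ minimize $|x-t_j|$. For each of the $k$ indices $i$,
$$|x-t_j|\le|x-t_i|<\operatorname{dist}(x,\{p_i>u\}),$$
and hence $p_i(t_j)\le u$. The $j$th Simes combination is therefore at most $mu/k\le\alpha$. Apply Theorem 3.1. ∎

The next lemma is the key to both lower bounds. It shows that few pairs of a location and a slope can lead to a selection at a moderate height $y$.

**Lemma A.2.** *Let $d\ge2$, $\alpha<1/2$, $A,L>0$ and $y\ge1$. For $t\in D$ and $|v|\le A$, define*
$$h_{t,v}(s)=\max\Big\{-3y,\ \ y+\sqrt n\,\big(\langle v,s-t\rangle+\tfrac L2|s-t|^2\big)\Big\}.$$
*Let $Q$ be a Borel set of such pairs $(t,v)$. Suppose that for each of them there is a selection $(t,p)$ of $R$ with*
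$$\bar\Phi^{-1}(p(s))\le h_{t,v}(s)\qquad\text{for all }s\in D\text{ such that }h_{t,v}(s)\le2y.\tag{4}$$
*Then the following hold, with $C$ depending only on $D$, $A$ and $L$, and with an absolute constant $y_0$.*

*(a) If $R$ is valid, then $|Q|\le C(\sqrt n\,y)^{-(d-1)/2}/\bar\Phi(y)$.*

*(b) If $R$ is monotone and Gaussian-valid, and $y\ge y_0$, then $|Q|\le C(\sqrt n/y)^{-(d-1)/2}/\bar\Phi(y+1)$.*

*Proof.* For $a\in(0,A]$ and $x\in\mathbb R^d$, put $r=a/(2L)$ and
$$E_{x,a}=\{e:\ |e|=1,\ (x+re,\,ae)\in Q\}.$$
Let $\sigma$ be surface measure on the unit sphere. Polar coordinates in $v$ and a translation in $t$ give
$$|Q|=\int_0^Aa^{d-1}\int_{\mathbb R^d}\sigma(E_{x,a})\,dx\,da.\tag{5}$$
The set $E_{x,a}$ is empty unless $\operatorname{dist}(x,D)\le A/(2L)$.

Fix $x$ and $a$ with $E_{x,a}\ne\emptyset$. For $\rho>0$ to be chosen, let $e_1,\dots,e_m$ be a maximal subset of $E_{x,a}$ with mutual distances at least $\rho$. Then $\sigma(E_{x,a})\le Cm\rho^{d-1}$. Put $t_i=x+re_i$ and $h_i=h_{t_i,ae_i}$, and let $p_i$ be the corresponding function in (4). Since $\langle e_i,e_j-e_i\rangle=-|e_i-e_j|^2/2$, we have
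$$h_i(t_j)=\max\{-3y,\ y-\Lambda|e_i-e_j|^2\},\qquad\Lambda=\frac{\sqrt n\,a^2}{8L}.\tag{6}$$

*(a)* Choose $\rho=(\Lambda y)^{-1/2}$. By Theorem 3.1, there are $j$ and $k$ such that the $k$th smallest of the values $p_i(t_j)$ is at most $\alpha k/m$. Write this value as $\bar\Phi(z)$. Then $z>0$ because $\alpha<1/2$, and $z\le y$ by (4) and (6).

Again by (4) and (6), the $k$ corresponding vectors $e_i$ lie within distance $\rho\sqrt{y(y-z)}$ of $e_j$. As they are $\rho$-separated,
$$k\le C\big(1+\sqrt{y(y-z)}\big)^{d-1}.$$
The function $\bar\Phi(z)e^{z^2/2}$ is decreasing, so $\bar\Phi(z)\ge\bar\Phi(y)e^{y(y-z)/2}$. Therefore
$$m\le\frac{\alpha k}{\bar\Phi(z)}\le\frac C{\bar\Phi(y)}\ \sup_{w\ge0}\,(1+\sqrt w)^{d-1}e^{-w/2}\le\frac{C'}{\bar\Phi(y)}.$$
It follows that
$$\sigma(E_{x,a})\le Ca^{-(d-1)}(\sqrt n\,y)^{-(d-1)/2}/\bar\Phi(y).$$
The powers of $a$ cancel in (5), which proves (a).

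*(b)* Choose $\rho=(4y/\Lambda)^{1/2}$. By (6), $h_j(t_j)=y$ and $h_i(t_j)=-3y$ for $i\ne j$. The functions $h_i$ are continuous, so by (4) Lemma A.1 applies with $u=\bar\Phi(y+1)$ and $u'=\bar\Phi(2y)$. If $m\ge1/u$, apply it to $m_0=\lceil1/u\rceil$ of the selections to obtain
$$(1-u')^{m_0}-(1-u-u')^{m_0}\le\alpha<1/2.$$
As $y\to\infty$, we have $u\to0$ and $u'/u\to0$, so the left side tends to $1-e^{-1}>1/2$. Hence $m<1/u$ when $y\ge y_0$. This gives
$$\sigma(E_{x,a})\le Ca^{-(d-1)}(\sqrt n/y)^{-(d-1)/2}/\bar\Phi(y+1),$$
and (5) proves (b). ∎

**Lemma A.3.** *Let $d\ge2$, and let $g\in C^2(\mathbb R^d)$ satisfy $\nabla g\ne0$ on $D\cap\{g=0\}$. There are positive constants $b_0,u_0,C$, depending on $g$, $D$ and $\alpha$, with the following property. If $0\le b<b_0$, $u\le u_0$, and $p\le u$ on $D\cap\{g>b\}$, then VWT with threshold $u$ selects every $t\in D$ such that*
$$g(t)>b+Cu^{2/(d-1)}.$$

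*Proof.* By compactness, there are $b_0,a_0>0$ such that $|\nabla g|\ge a_0$ on $D\cap\{0\le g\le2b_0\}$. Let $A,L>0$ bound the gradient and the operator norm of the Hessian within distance 2 of $D$.

The set $\{p>u\}$ is contained in the closed set $\{g\le b\}$. Thus a point $x\in D^+$ belongs to $V(t)$ whenever $g>b$ on the closed ball with centre $x$ and radius $|x-t|$.

*Case 1: $g(t)>2b_0$.* If $|x-t|\le\min\{1,b_0/(2A)\}$, then $g>b_0$ on that ball. So $\lambda(V(t))$ is bounded below by a positive constant, which exceeds $u/\alpha$ when $u_0$ is small.

*Case 2: $0<g(t)\le2b_0$.* Write $\nabla g(t)=a\nu$ with $|\nu|=1$, and put $r_0=\min\{1,a_0/(2L)\}$. For $\beta\le1$, consider the cone
$$X=\{t+re:\ 0<r\le r_0,\ |e|=1,\ |e-\nu|\le\beta\}\subseteq D^+.$$
It satisfies $\lambda(X)\ge c\beta^{d-1}$, with $c>0$ independent of $t$.

Let $x=t+re\in X$ and $|s-x|\le r$, and put $w=s-t$. Then $\langle e,w\rangle\ge|w|^2/(2r_0)$. Taylor's theorem gives
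$$g(s)-g(t)\ge a\Big(\frac{|w|^2}{2r_0}-\beta|w|\Big)-\frac L2|w|^2\ge a\Big(\frac{|w|^2}{4r_0}-\beta|w|\Big)\ge-A\beta^2.$$
Choose $\beta=\{u/(c\alpha)\}^{1/(d-1)}$, which is at most one when $u_0$ is small. If $g(t)>b+A\beta^2$, then $X\subseteq V(t)$. Hence $\lambda(V(t))\ge u/\alpha$, and $t$ is selected. ∎

Both remaining proofs use the change of variables
$$(\theta_0,\theta_1,t)\mapsto(b,v,t)=\big(g_\theta(t),\,\nabla g_\theta(t),\,t\big).\tag{7}$$
For fixed $t$ this map is affine with determinant one, so it preserves Lebesgue measure. When applying Lemma A.2, we take $L>0$ to bound the Hessian of $g$ on the convex hull of $D$, and $A$ to bound $|\nabla g_\theta(t)|$ on $\Theta\times D$. Then
$$g_\theta(s)\le b+\langle v,s-t\rangle+\tfrac L2|s-t|^2\qquad\text{for all }s\in D.\tag{8}$$
We also write $z_n=\bar\Phi^{-1}(1/M_n)$, so that $z_n/q_n\to\kappa$.

**Proof of Theorem 5.1.** *Part 1.* Apply Lemma A.3 with $b=z_n/\sqrt n$ and $u=1/M_n$. Since $u^{2/(d-1)}=(n\log n)^{-1/2}$, for large $n$ VWT selects every $t$ with $\sqrt n\,g(t)>z_n+C/q_n$. The normal hazard rate at $z\ge0$ is at most $z+1$, and $z_n=O(q_n)$. Hence $\bar\Phi(z_n+C/q_n)>c/M_n$ for some $c>0$, which proves the claim.

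*Part 2.* Let $I_n$ be the interval of values $b$ with $B\le M_n\bar\Phi(\sqrt n\,b)\le2B$. Uniformly on $I_n$, we have $b\to0$ and $\sqrt n\,b/q_n\to\kappa$.

Fix $b\in I_n$, and consider the pairs $(t,v)$ that correspond under (7) to some $(\theta,t)\in\Theta\times D$. For large $n$, their measure is at least a constant $c>0$ independent of $B$. Indeed, if $t$ is near the interior zero of $g$ and $\theta_1$ is small, then $\theta_0=b-g(t)-\langle\theta_1,t\rangle$ is also small, so $\theta\in\Theta$.

By (8), the subset of pairs for which $t\in R_n(p_{n,\theta})$ satisfies the hypothesis of Lemma A.2 with $y=\sqrt n\,b$. For large $n$, its measure is therefore at most
$$C(\sqrt n\,y)^{-(d-1)/2}\,M_n/B\le C'/B,$$
with $C'$ independent of $B$. Integrate both bounds over $b\in I_n$ and take their ratio. ∎

**Proof of Theorem 5.2.** *Part 1.* Fix $\eta\in(0,\kappa)$. By (2) and $z_n/q_n\to\kappa$, the following inclusions between subsets of $D$ hold with probability tending to one:
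$$\{\sqrt n\mu>(\kappa+\eta)q_n\}\subseteq\{p_n\le1/M_n\}\subseteq\{\sqrt n\mu>(\kappa-\eta)q_n\}.$$
Apply Lemma A.3 to the first inclusion. For the second, recall that VWT selects only points with $p_n\le1/M_n$. For large $n$, this yields
$$\{0<\sqrt n\mu\le(\kappa-\eta)q_n\}\subseteq\mathcal D_1\setminus R_n(p_n)\subseteq\{0<\sqrt n\mu\le(\kappa+2\eta)q_n\}.$$
Take measures, use the definition of $\Gamma(\mu)$, and let $\eta\downarrow0$.

*Part 2: regularity.* If $\mu_\theta$ and its gradient both vanish at some $t\in D$, then
$$\theta=\big(\langle\nabla\mu(t),t\rangle-\mu(t),\ -\nabla\mu(t)\big).$$
These parameters form a Lipschitz image of $D\subset\mathbb R^d$, which is a null set in $\mathbb R^{d+1}$.

For fixed $\theta_1$, the quantity $\Gamma(\mu_\theta)$ is the right derivative at $-\theta_0$ of the monotone function
$$x\mapsto|\{t\in D:\mu(t)+\langle\theta_1,t\rangle\le x\}|.$$
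It exists and is finite for almost every $\theta_0$. By Fubini's theorem, almost every $\mu_\theta$ is regular.

*Part 2: the bound.* Fix $\eta\in(0,\kappa/2)$, and put
$$b_n=(\kappa-2\eta)q_n/\sqrt n,\qquad y=(\kappa-\eta)q_n,\qquad W_{n,\theta}=\{t\in D:0<\mu_\theta(t)\le b_n\}.$$
Let $E_{n,\theta}$ be the event that the supremum in (2), for $p_{n,\theta}$, $\mu_\theta$ and $c=4\kappa$, is at most $\eta$.

Suppose that $E_{n,\theta}$ occurs and $t\in W_{n,\theta}$, and let $v=\nabla\mu_\theta(t)$. By (8) with $g=\mu$, we have $\sqrt n\mu_\theta(s)+\eta q_n\le h_{t,v}(s)$. Also, $(-4\kappa+\eta)q_n\le-3y$. Hence
$$\big[\bar\Phi^{-1}(p_{n,\theta}(s))/q_n\big]_{4\kappa}\le h_{t,v}(s)/q_n\qquad\text{for all }s\in D.$$
Where $h_{t,v}(s)\le2y$, the right side is below $4\kappa$, so the truncation can be removed. Thus (4) holds.

Now fix an outcome and a value $b\in(0,b_n]$. Consider the pairs $(t,v)$ that correspond under (7) to some $\theta\in\Theta$ for which $E_{n,\theta}$ occurs and $t\in R_n(p_{n,\theta})$. Lemma A.2 applies to this set. Under either assumption on $R_n$, for large $n$ its measure is at most
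$$\delta_n=\frac{C(\sqrt n/y)^{-(d-1)/2}}{\bar\Phi(y+1)}=n^{-(d-1)/4+(\kappa-\eta)^2/2+o(1)}.$$
Since $\kappa^2/2=(d-1)/4$, we have $\delta_n\to0$. Integrating over $b$ and taking expectations gives
$$\int_\Theta\mathbb E\Big[\mathbf 1_{E_{n,\theta}}\,\big|R_n(p_{n,\theta})\cap W_{n,\theta}\big|\Big]\,d\theta\le\delta_nb_n.\tag{9}$$

Draw $\theta$ uniformly from $\Theta$, independently of the outcome. By (2) and dominated convergence, $E_{n,\theta}$ has probability tending to one. By (9) and Markov's inequality, $|R_n(p_{n,\theta})\cap W_{n,\theta}|/b_n\to0$ in probability. By regularity, $|W_{n,\theta}|/b_n\to\Gamma(\mu_\theta)$ almost surely. Since $W_{n,\theta}\subseteq\mathcal D_1$, we conclude that
$$\Delta_{n,\theta}\ge(\kappa-2\eta)\Gamma(\mu_\theta)-o_P(1).$$
Under this joint law, therefore,
$$\limsup_{n\to\infty}\ \mathbb P\big[\Delta_{n,\theta}\le\kappa\Gamma(\mu_\theta)-\gamma\big]\le\mathbb P\big[2\eta\,\Gamma(\mu_\theta)\ge\gamma/2\big].$$
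The right side tends to zero as $\eta\downarrow0$, because $\Gamma(\mu_\theta)$ is finite almost surely. ∎
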